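# The Spectral RMIL+ Conjugate Gradient Method Under Small Random Line Search Errors: A Restart Law and Factorial Termination Time on Quadratics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** With exact line searches, the spectral RMIL+ (sRMIL+) method minimizes a strictly convex quadratic in $n$ variables in at most $n$ steps, and its safeguard never acts. We ask what happens when the line search is only almost exact. On such a quadratic every overshoot, however small, causes a restart. We then let the relative line search errors be independent and identically distributed, with a bounded density, amplitude $\sigma$, and probability $p$ of undershooting. For a quadratic with $n\ge2$ distinct eigenvalues and almost every starting point, we prove two results. If $p<1$ and $\sigma$ is small enough, the long-run fraction of restarts is within $O(\log n/((1-p)n))$ of $e^{-p}$. If $p>0$ and $a>0$ is not an even integer, the expected number of iterations that reduce the objective error by the factor $\sigma^a$ tends to $\lceil a/2\rceil M_n$ as $\sigma\to0$, where $M_n$ depends only on $n$ and $p$. For symmetric errors, $M_n=\lfloor\sqrt e\,2^{n-1}(n-1)!\rfloor$. We also bound the convergence rate on smooth strongly convex functions.

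**INDEX TERMS** Spectral conjugate gradient method, RMIL+, restart, inexact line search, quadratic termination, increasing runs.

## I. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, be a smooth function with gradient $g$. For the problem

$$\min f(x),\quad x\in\mathbb R^n,\tag{1}$$

a spectral conjugate gradient (CG) method generates

$$x_{k+1}=x_k+t_kd_k,\qquad d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}.\tag{2}$$

Write $y_k=g_{k+1}-g_k$. Rivaie *et al.* [1] obtained the RMIL coefficient by changing the denominator of the Polak–Ribière–Polyak (PRP) coefficient. Dai [2] corrected their analysis by introducing the test

$$0\le g_k^Tg_{k-1}\le\|g_k\|^2\tag{3}$$

and the RMIL+ coefficient

$$\beta_k=\begin{cases}g_k^Ty_{k-1}/\|d_{k-1}\|^2,&\text{if (3) holds},\\0,&\text{otherwise}.\end{cases}\tag{4}$$

Yousif [3] studied (4) under the strong Wolfe line search. The sRMIL+ method of Awwal *et al.* [4] combines (4) with

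$$\theta_k=-\frac{g_{k-1}^Td_{k-1}}{\|d_{k-1}\|^2}+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}.\tag{5}$$

In these works, (3) is a device for proving global convergence. However, the method discards its previous direction whenever (3) fails. We call such an index $k$, and also $k=0$, a *restart*. This paper asks how often sRMIL+ restarts when the line search is very accurate, and what the restarts cost.

As in Lenard [5], we measure the line search error by the relative slope

$$\eta_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}.\tag{6}$$

A step *undershoots* if $\eta_k>0$ and *overshoots* if $\eta_k<0$. The strong Wolfe curvature condition is $|\eta_k|\le\sigma$. On a quadratic, $t_k$ is $1-\eta_k$ times the exact step, and $|\eta_k|\le\sigma$ implies sufficient decrease for every Armijo parameter up to $(1-\sigma)/2$.

The closest earlier results are stability theorems. Kawamura and Volz [6] and Lenard [7] showed that certain periodically restarted CG methods keep their fast local convergence under suitably small line search errors. Powell's restart test [8] uses the same inner product as (3), but it accepts an interval with zero in its interior. For restarts at a fixed period with exact steps, see Colbrook *et al.* [9]. In (3), the ideal value $g_k^Tg_{k-1}=0$ is an endpoint of the accepted interval, so the errors themselves select the restart times. We know of no earlier analysis of this effect.

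Our contributions are as follows. In the last three items the errors are random, as specified in Assumption B below.

- We derive an exact identity for $g_{k+1}^Tg_k$. It shows that every overshoot causes a restart on a strictly convex quadratic.
- On strongly convex $C^2$ functions with bounded Hessian, and for $p>0$ and small $\sigma$, the root convergence factor is at most $\sigma^{p^n/(16\,n!)}$.
- We compare the restarts with the ends of increasing runs of positive errors, which have mean spacing $e^p$. For quadratics with distinct eigenvalues, almost every start, $p<1$ and small $\sigma$, the two sets of times differ in density $O(\log n/((1-p)n))$.
- For the same quadratics, almost every start and $p>0$, we find the exact limit as $\sigma\to0$ of the expected iteration count for accuracy $\sigma^a$, where $a>0$ is not an even integer. The $n$ steps of quadratic termination are replaced by

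$$M_n=\frac{(n-1)!}{p^{n-1}}\sum_{m=0}^{n-1}\frac{p^m}{m!}.\tag{7}$$

Section II derives the identity. Section III treats convergence rates and the restart frequency, and Section IV gives the exact iteration count. Section V discusses consequences, and Section VI concludes.

## II. THE ALGORITHM AND ITS RESTART TEST

We study the method of [4] with the line search described by its errors.

**Algorithm 1** (sRMIL+ with errors $\eta_k<1$)

- *Step 1.* Choose $x_0$ with $g_0\ne0$. Put $d_0=-g_0$ and $k=0$.
- *Step 2.* Take the step $t_k>0$ that satisfies (6), and put $x_{k+1}=x_k+t_kd_k$.
- *Step 3.* Increase $k$ by one. Stop if $g_k=0$.
- *Step 4.* Form $d_k$ from (2), (4) and (5), and return to Step 2.

**Assumption A:** $f\in C^2$ and $\mu I\preceq\nabla^2f\preceq LI$ on $\mathbb R^n$, with $\mu>0$.

**Assumption B:** $\eta_k=\sigma\xi_k$, where the $\xi_k$ are independent and have a common density on $[-1,1]$ that is bounded by $D$ and does not depend on $\sigma$. We put $p=\mathbb P(\xi_0>0)$.

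**Assumption Q:** $f(x)=\frac12(x-x^*)^TA(x-x^*)$, where the symmetric matrix $A$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$. Components of vectors are taken in an orthonormal eigenbasis.

Assumption A is in force throughout. It makes $t_k$ well defined along any descent direction. Scaling $f$ does not change the iterates, so we take $\mu=1$ and $L=\kappa$. With $r_k=\|g_k\|$ and $F_k=f(x_k)-\min f$, we then have

$$2F_k\le r_k^2\le2\kappa F_k.\tag{8}$$

Under Assumption B, almost surely no $\eta_k$ vanishes, so the algorithm does not stop.

Let $J_k=1$ if $k$ is a restart and $J_k=0$ otherwise. Put $\omega_0=b_0=0$ and $\nu_0=1$. For $k\ge1$, put

$$\omega_k=(1-J_k)\frac{g_k^Ty_{k-1}}{r_k^2}\in[0,1],\qquad b_k=\omega_k\frac{r_k^2}{r_{k-1}^2},\qquad\nu_k=1-\omega_k\eta_{k-1}>0.$$

Terms containing the index $-1$ are read as zero.

**Lemma 1:** *The numbers $c_k=-g_k^Td_k/r_k^2$ are positive, and $v_k=d_k/c_k$ satisfies $g_k^Tv_k=-r_k^2$ and*

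$$v_k=-g_k+b_kP_kv_{k-1}=-\nu_kg_k+b_kv_{k-1},\qquad P_k=I-g_kg_k^T/r_k^2.\tag{9}$$

*Proof:* We have $c_0=1$. For $k\ge1$, (2) and (5) give

$$c_k=\frac{c_{k-1}r_{k-1}^2}{\|d_{k-1}\|^2}>0,\qquad d_k=-c_kg_k+\beta_kP_kd_{k-1}.$$

Since $\beta_k=\omega_kr_k^2/\|d_{k-1}\|^2$, we get $\beta_kc_{k-1}/c_k=b_k$. This gives the first form of (9). The second follows from $g_k^Tv_{k-1}=-\eta_{k-1}r_{k-1}^2$. □

**Remark 1:** Apart from the test (3), formula (9) is the two-term PRP direction of Cheng [10]. With exact steps on a quadratic, induction gives $g_k^Tg_{k-1}=0$ and $\omega_k=\nu_k=1$ for $k\ge1$. The method is then linear CG [11], and it stops within $n$ steps. Equation (16) of [4] asserts that $c_k\equiv1$, but in this case $c_2=r_0^2/(r_0^2+r_1^2)<1$. We therefore do not use the convergence analysis of [4].

Put $\alpha_k=c_kt_k$, and let $A_k$ be the mean of $\nabla^2f$ over $[x_k,x_{k+1}]$. Then

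$$y_k=\alpha_kA_kv_k,\qquad v_k^Ty_k=(1-\eta_k)r_k^2.\tag{10}$$

We follow the defects of orthogonality and conjugacy by recurrences, an idea that goes back to the rounding error analysis in [11]. For $0\le i<j$, define

$$X_{j,i}=\frac{g_j^Tv_i}{r_i^2},\quad Y_{j,i}=\frac{g_j^Tg_i}{r_i^2},\quad Z_{j,i}=\frac{v_j^Ty_i}{r_i^2},\quad E_{j,i}=\frac{\alpha_jv_j^T(A_j-A_i)v_i}{r_i^2}.$$

These satisfy

$$X_{i+1,i}=-\eta_i,\qquad X_{j+1,i}=X_{j,i}+\frac{\alpha_j}{\alpha_i}Z_{j,i}+E_{j,i},\tag{11}$$

$$\nu_iY_{j,i}=\omega_iX_{j,i-1}-X_{j,i},\tag{12}$$

$$Z_{j,i}=\nu_j\Big(Y_{j,i}-\frac{r_{i+1}^2}{r_i^2}Y_{j,i+1}\Big)+b_jZ_{j-1,i}\quad(j\ge i+2),\tag{13}$$

$$Z_{i+1,i}=-\eta_i\omega_{i+1}Y_{i+1,i}\quad\text{if }J_{i+1}=0.\tag{14}$$

Indeed, (11) follows from (6), (10) and the symmetry of $A_i$. Equation (12) is the inner product of $g_j$ with (9) for $k=i$. Equation (13) is the inner product of $y_i$ with (9) for $k=j$. For (14), if $J_k=0$, then

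$$v_k^Ty_{k-1}=\omega_kr_k^2(1-\eta_{k-1}-\nu_k)=-\eta_{k-1}\omega_k(1-\omega_k)r_k^2=-\eta_{k-1}\omega_k\,g_k^Tg_{k-1}.$$

The lower inequality in (3) concerns the sign of $u_k:=Y_{k,k-1}$.

**Theorem 1:** *If $J_k=1$, then $u_{k+1}=\eta_k$. If $J_k=0$, then*

$$\nu_ku_{k+1}=\eta_k-\Gamma_k\eta_{k-1}+\omega_kE_{k,k-1},\qquad\Gamma_k=\omega_k\Big(1+\frac{\alpha_k}{\alpha_{k-1}}\omega_ku_k\Big)\ge0.\tag{15}$$

*On a strictly convex quadratic, $\eta_k<0$ implies that $k+1$ is a restart.*

*Proof:* By (11) and (12), $\nu_ku_{k+1}=\eta_k+\omega_kX_{k+1,k-1}$. This settles the case $J_k=1$. If $J_k=0$, substituting (11) and (14) gives (15), and $\Gamma_k\ge0$ because $u_k\ge0$.

On a quadratic, $E_{k,k-1}=0$. We show by induction that $J_{k+1}=0$ implies $\eta_k\ge0$. If $J_k=1$, then $\eta_k=u_{k+1}\ge0$. If $J_k=0$, then $\eta_{k-1}\ge0$ by the induction hypothesis, and (15) gives $\eta_k\ge\Gamma_k\eta_{k-1}\ge0$. □

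**Remark 2:** A line search that always overshoots turns sRMIL+ into steepest descent on quadratics. For example, let $A=\operatorname{diag}(1,\kappa)$ and $\eta_k\equiv-\sigma$, with $0<\sigma<(\kappa-1)/(\kappa+1)$. Choose $g_0$ with Rayleigh quotient $(1+\sigma)(1+\kappa)/2$. Then $\alpha_k\equiv2/(1+\kappa)$ and

$$F_k=\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}F_0,$$

however small $\sigma$ is. Exact steps would finish in two iterations.

## III. CONVERGENCE ANALYSIS

Lemmas 2–4 are deterministic and use only $\eta_k=\sigma\xi_k$ with $|\xi_k|\le1$. The letter $C$ denotes positive constants that depend only on $\kappa$.

**Lemma 2:** *If $\sigma\le1/(4\sqrt\kappa)$, then, as long as $g_k\neq0$,*

$$r_k\le\|v_k\|\le Cr_k,\quad C^{-1}\le\alpha_k\le C,\quad r_{k+1}\le Cr_k,\quad F_{k+1}\le(1-C^{-1})F_k.$$

*Proof:* The identity $g_k^Tv_k=-r_k^2$ gives $\|v_k\|\ge r_k$. By (10),

$$\frac{r_k^2}{2\kappa}\le\alpha_k\|v_k\|^2\le2r_k^2,\qquad\|y_k\|\,\|v_k\|\le2\kappa r_k^2.$$

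Hence $r_{k+1}\le(1+2\kappa)r_k$. Since $b_{k+1}\le r_{k+1}\|y_k\|/r_k^2$, (9) gives $\|v_{k+1}\|\le(1+2\kappa)r_{k+1}$. The bounds on $\alpha_k$ follow.

The minimum of $f$ on the search line lies at least $r_k^4/(2\kappa\|v_k\|^2)$ below $f(x_k)$. By strong convexity and (6), it lies at most $\sigma^2r_k^4/(2\|v_k\|^2)$ below $f(x_{k+1})$. Thus $F_k-F_{k+1}\ge r_k^2/C$, and (8) finishes the proof. □

In particular, $x_k$ converges to the minimizer. We use two terms for indices.

- An index $k$ is *late* if $\|A_i-A_j\|\le\sigma^2$ for all $i,j\ge\max\{k-2,0\}$. For $\sigma>0$ all large indices are late, and on a quadratic every index is late.
- An index $k\ge1$ is a *collapse* if $F_k\le\sigma^{1/2}F_{k-1}$.

**Lemma 3:** *There are $C_0>0$ and $0<\sigma_0\le1/(4\sqrt\kappa)$, depending only on $\kappa$, with the following property. Let $0<\sigma\le\sigma_0$. Suppose that $k$ is late, that neither $k$ nor $k+1$ is a collapse, and that $|\xi_k-\xi_{k-1}|>C_0\sigma^{1/2}$ if $k\ge1$. Then*

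$$J_{k+1}=\mathbf 1\{\xi_k<(1-J_k)\xi_{k-1}\}.\tag{16}$$

We call such an index $k$ *regular*.

*Proof:* Since $|u_j|\le r_j/r_{j-1}\le C$, every $\Gamma_j$ is at most $C$. Also $\nu_j\ge1/2$. Theorem 1 therefore gives $|u_j|\le C\sigma$ for $j\in\{k,k+1\}$, $j\ge1$. These indices are not collapses, so (8) gives

$$\frac{|g_j^Tg_{j-1}|}{r_j^2}=|u_j|\frac{r_{j-1}^2}{r_j^2}\le C\sigma^{1/2}.$$

For small $\sigma_0$, the upper inequality in (3) thus holds at $k+1$. Hence $J_{k+1}=1$ exactly when $u_{k+1}<0$.

If $J_k=1$, then $u_{k+1}=\sigma\xi_k$. If $J_k=0$, the last display gives $|1-\omega_k|\le C\sigma^{1/2}$, and so $|1-\Gamma_k|\le C\sigma^{1/2}$. Then (15) yields

$$\big|\nu_ku_{k+1}/\sigma-(\xi_k-\xi_{k-1})\big|\le C_0\sigma^{1/2}\tag{17}$$

for a suitable $C_0$. Both cases agree with (16). □

**Lemma 4:** *Let $0<\sigma\le\sigma_0$. Suppose that $K$ is late, $J_K=1$ and $J_{K+1}=\dots=J_{K+n-1}=0$. Then $F_{K+n}\le C_1\sigma^2F_K$, where $C_1$ depends only on $n$ and $\kappa$.*

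*Proof:* Since $\omega_K=0$, no earlier index enters (11)–(14), and we may take $K=0$. For $j=1,\dots,n$ in turn, compute $X_{j,\cdot}$ from (11), then $Y_{j,\cdot}$ from (12), and then, if $j<n$, $Z_{j,\cdot}$ from (13) and (14). The coefficients are bounded by Lemma 2, while $\eta_i=O(\sigma)$ and $E_{j,i}=O(\sigma^2)$. All these quantities are therefore $O(\sigma)$, with constants depending only on $n$ and $\kappa$.

We may assume $g_n\ne0$. The Gram matrix of the $n+1$ unit vectors $g_i/r_i$ is singular, so it is not strictly diagonally dominant. Thus $|g_j^Tg_i|\ge r_ir_j/n$ for some $i<j$, and $r_j/r_i\le n|Y_{j,i}|=O(\sigma)$. The result follows from (8) and the monotonicity of $F_k$. □

We measure the rate of convergence by

$$\gamma_-=\liminf_{N\to\infty}\frac{\log F_N}{N\log\sigma},\qquad\gamma_+=\limsup_{N\to\infty}\frac{\log F_N}{N\log\sigma}.$$

All limit points of $F_N^{1/N}$ lie between $\sigma^{\gamma_+}$ and $\sigma^{\gamma_-}$.

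**Theorem 2:** *Let Assumptions A and B hold, with $0<\sigma\le\sigma_0$.*

*(a) If $p>0$ and $\sigma$ is small enough, depending only on $n$, $\kappa$ and the law of $\xi_0$, then almost surely $\gamma_-\ge p^n/(16\,n!)$.*

*(b) Suppose that Assumption Q holds, that $p<1$, and that no component of $g_0$ vanishes. Put $\Lambda=2\lambda_n/\min_{i\ne j}|\lambda_i-\lambda_j|$. Then almost surely*

$$\gamma_+\le\frac{2(1+p)}{(1-p)n}+\frac{2\log\Lambda+8D}{\log(1/\sigma)}.\tag{18}$$

*Proof:* (a) For $k\ge1$, let $H_k$ be the event that

$$\xi_k>\max\{0,\xi_{k-1},\xi_{k+1}\},\qquad0<\xi_{k+2}<\dots<\xi_{k+n},$$

and that consecutive terms of $\xi_{k-1},\dots,\xi_{k+n}$ differ by more than $C_0\sigma^{1/2}$. As $\sigma\to0$,

$$\mathbb P(H_k)\to\frac{1-(1-p)^3}{3}\cdot\frac{p^{n-1}}{(n-1)!}\ge\frac{p^n}{3(n-1)!}.$$

Assume $C_1\sigma^2\le\sigma^{1/2}$. If $k$ is late and $H_k$ occurs, we claim that

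$$F_{k+n+2}\le\sigma^{1/2}F_{k-1}.\tag{19}$$

This is clear if one of $k,\dots,k+n+1$ is a collapse. Otherwise $k,\dots,k+n$ are regular. Whatever the value of $J_k$, (16) then gives $J_{k+1}=0$, $J_{k+2}=1$ and $J_{k+3}=\dots=J_{k+n+1}=0$. Lemma 4 with $K=k+2$ proves (19).

The events $H_{1+j(n+3)}$, $j\ge0$, are independent. The strong law of large numbers gives $\gamma_-\ge\mathbb P(H_1)/(2(n+3))$. Since $n+3\le5n/2$, the limit of this bound is at least $p^n/(15\,n!)$, which proves (a).

(b) We first bound the loss in one component during one step. Write

$$g_{k+1}^{(i)}=g_k^{(i)}\big(1-(1-\sigma\xi_k)w\big),$$

where $w$ is determined by $i$ and $\xi_0,\dots,\xi_{k-1}$. If $|w|\le1/2$, the last factor is at least $3/8\ge\sigma$. Otherwise its modulus is at least $\sigma|\xi_k-\zeta|/2$, where $\zeta=(w-1)/(\sigma w)$. Hence almost surely no component ever vanishes, and

$$\log|g_{k+1}^{(i)}/g_k^{(i)}|\ge\log\sigma-W_{k,i},\tag{20}$$

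where $W_{k,i}\ge0$ and $\mathbb P(W_{k,i}>s\mid\xi_0,\dots,\xi_{k-1})\le4De^{-s}$. The strong law for martingale differences with bounded variances gives

$$\limsup_{N\to\infty}\frac1N\sum_{k<N}W_{k,i}\le4D.$$

Next, divide the steps into blocks, each ending with its first overshoot. The block lengths are independent geometric variables $\ell$ with $\mathbb E\ell^2/\mathbb E\ell=(1+p)/(1-p)$. By Theorem 1, every block begins at a restart. A block of length $\ell$ therefore multiplies the gradient by $Q(A)$, where $\deg Q\le\ell$ and $Q(0)=1$.

At most $\ell$ eigenvalues satisfy $|Q(\lambda_i)|<\Lambda^{-\ell}$. Otherwise, Lagrange interpolation at $\ell+1$ of them would give

$$1=|Q(0)|<(\ell+1)\Lambda^{-\ell}(\Lambda/2)^\ell\le1.$$

Apply (20) to these exceptional eigenvalues. Over the block, $\Phi_k=\sum_i\log|g_k^{(i)}|$ then changes by at least

$$\ell^2\log\sigma-n\ell\log\Lambda-\sum_{k\text{ in the block}}\ \sum_iW_{k,i}.$$

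Summing over blocks, we obtain along the block endpoints $N$

$$\liminf\frac{\Phi_N}{nN}\ge\frac{1+p}{(1-p)n}\log\sigma-\log\Lambda-4D.$$

By (8), $\log F_N\ge2\Phi_N/n-\log(2\kappa)$. This gives (18) along the endpoints. It extends to all $N$ because $F_N$ decreases and the ratio of consecutive endpoints tends to one. □

Rule (16) suggests an ideal restart sequence that does not involve $f$:

$$I_0=1,\qquad I_{k+1}=\mathbf 1\{\xi_k<(1-I_k)\xi_{k-1}\}.\tag{21}$$

Call the steps between consecutive indices with $I_k=1$ a *cycle*. The length $\ell$ of the first cycle is determined by $\xi_0,\dots,\xi_{\ell-1}$, and later cycles do not use these variables. The cycle lengths are therefore independent and identically distributed, with

$$\mathbb P(\ell>m)=\mathbb P(0\le\xi_0\le\dots\le\xi_{m-1})=\frac{p^m}{m!},\qquad\mathbb E\ell=e^p.\tag{22}$$

For $p=1$ this is the classical calculation behind the run test [12, Sec. 3.3.2]. Put

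$$\Delta=\limsup_{N\to\infty}\frac1N\#\{k<N:J_k\ne I_k\}.$$

By (22) and the strong law, almost surely every limit point of the restart fraction $N^{-1}\sum_{k<N}J_k$ lies within $\Delta$ of $e^{-p}$.

**Theorem 3:** *Let Assumptions A and B hold, with $0<\sigma\le\sigma_0$. Almost surely, for every integer $m\ge1$,*

$$\Delta\le m\big(4\gamma_++2C_0D\sigma^{1/2}\big)+\frac1{(m+1)!}.\tag{23}$$

*Under the hypotheses of Theorem 2(b), if $\sigma$ is small enough, depending on $A$ and the law of $\xi_0$, then almost surely*

$$\Delta\le\frac{18\lceil\log_2n\rceil}{(1-p)n}.\tag{24}$$

*Proof:* There are at most $2\log(F_0/F_N)/\log(1/\sigma)$ collapses among $1,\dots,N$, so their upper density is at most $2\gamma_+$. By the ergodic theorem, the indices with $|\xi_k-\xi_{k-1}|\le C_0\sigma^{1/2}$ have density at most $2C_0D\sigma^{1/2}$. Hence the indices that are not regular have upper density at most $4\gamma_++2C_0D\sigma^{1/2}$.

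Suppose that $k$ is regular and $J_{k+1}\ne I_{k+1}$. Comparing (16) with (21) shows that $J_k\ne I_k$ and that $\xi_k$ lies between $0$ and $\xi_{k-1}$. If all of $k-m+1,\dots,k$ are regular, repeating this argument gives

$$|\xi_k|\le|\xi_{k-1}|\le\dots\le|\xi_{k-m}|.$$

The indices with this property have density $1/(m+1)!$, which proves (23).

For (24), take $m=\lceil\log_2n\rceil$, so that $(m+1)!\ge n$, and insert (18). Choose $\sigma$ so small that the terms depending on $\sigma$ contribute at most $1/n$. □

## IV. THE EXACT ITERATION COUNT ON QUADRATICS

In this section Assumptions B and Q hold, and $p>0$. Let $T$ be the first time at which the ideal sequence has completed $n$ steps within one cycle:

$$T=\min\{k\ge n:I_{k-n}=1,\ I_{k-n+1}=\dots=I_{k-1}=0\}.$$

Thus $T$ is the sum of $\min\{\ell,n\}$ over the cycles up to and including the first one with $\ell\ge n$. Wald's identity and (22) give

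$$\mathbb ET=\frac{\mathbb E\min\{\ell,n\}}{\mathbb P(\ell\ge n)}=M_n.\tag{25}$$

To turn (25) into an iteration count, we must exclude earlier termination. We must also show that a long cycle leaves behind a gradient in general position.

Let $\mathcal U$ be the set of vectors with no zero component. Linear CG with initial gradient $g\in\mathcal U$ takes exactly $n$ steps. We mark its quantities with bars and write $\Psi_s(g)=\bar g_s$ for $1\le s<n$.

Consider (11)–(13) with the frozen coefficients

$$\nu_j=1,\quad\omega_0=0,\quad\omega_j=1\ (j\ge1),\quad\alpha_j=\bar\alpha_j,\quad b_j=r_j^2/r_{j-1}^2=\bar b_j,$$

and with $E_{j,i}=0$ and $Z_{i+1,i}=0$. These equations define a linear map

$$B(g):(\eta_0,\dots,\eta_{n-1})\mapsto(X_{n,0},\dots,X_{n,n-1}).$$

Both $\Psi_s$ and $B$ are rational functions of $g$, defined throughout $\mathcal U$.

**Lemma 5:** *There is a set $\mathcal G\subset\mathcal U$ of full Lebesgue measure such that $\det B(g)\ne0$ and $\Psi_s(g)\in\mathcal G$ for all $g\in\mathcal G$ and $1\le s<n$.*

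*Proof:* We first show that $\det B$ is not identically zero. Take $g=(1,\varepsilon,\dots,\varepsilon^{n-1})^T$ and $S=\operatorname{diag}(g)$. The Vandermonde matrix $(\lambda_i^{j-1})$ has nonzero leading minors. It therefore factors as $V_1V_2$, with $V_1$ unit lower triangular and $V_2$ nonsingular upper triangular. Hence

$$[g,Ag,\dots,A^{n-1}g]=(SV_1S^{-1})(SV_2),\qquad SV_1S^{-1}\to I\quad(\varepsilon\to0).$$

Up to sign, the vectors $q_j=\bar g_j/\bar r_j$ are the Gram–Schmidt vectors of this matrix. So, up to sign, $q_j$ tends to the $(j+1)$st coordinate vector. The CG relations give

$$q_j^TAq_{j+1}=-\frac{\bar b_{j+1}^{1/2}}{\bar\alpha_j},\qquad q_j^TAq_j=\frac1{\bar\alpha_j}+\frac{\bar b_j}{\bar\alpha_{j-1}}.$$

With Lemma 2, it follows that $\bar b_j\to0$ and $\bar\alpha_j\to1/\lambda_{j+1}$ for $j<n$. In the limit, the equations defining $B$ become $X_{i+2,i}=X_{i+1,i}=-\eta_i$ and

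$$X_{j+1,i}=\Big(1-\frac{\lambda_{i+1}}{\lambda_{j+1}}\Big)X_{j,i}+\frac{\lambda_{i+1}}{\lambda_{j+1}}X_{j,i-1}\qquad(j\ge i+2).$$

The limiting matrix is triangular. Its diagonal entries $-\prod_{j=i+2}^{n-1}(1-\lambda_{i+1}/\lambda_{j+1})$ are nonzero, as required.

Next we show that the Jacobian determinant of $\Psi_s$ is not identically zero. We have $\Psi_s(g)^{(i)}=Q_g(\lambda_i)g^{(i)}$, where $\deg Q_g\le s$, $Q_g(0)=1$, and

$$\sum_i(g^{(i)})^2Q_g(\lambda_i)\lambda_i^j=0\qquad(0\le j<s).\tag{26}$$

This system determines $Q_g$ smoothly wherever $g$ has at least $s$ nonzero components. Take a point at which exactly the first $s+1$ components are nonzero. There $Q_g$ is an orthogonal polynomial whose zeros lie in $[\lambda_1,\lambda_{s+1}]$. For $i>s+1$, row $i$ of the Jacobian thus has one nonzero entry, namely $Q_g(\lambda_i)$ on the diagonal.

It remains to examine $\Psi_s$ on the span of the first $s+1$ coordinate vectors. By (26), the vector $((g^{(i)})^2Q_g(\lambda_i))_{i\le s+1}$ lies in the kernel of an $s\times(s+1)$ Vandermonde matrix. That kernel is spanned by a fixed vector $z$ with no zero entry. Therefore

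$$\Psi_s(g)^{(i)}=\chi(g)\,z_i/g^{(i)}.$$

Here $\chi$ is homogeneous of degree two, and $\chi(g)\ne0$ because $Q_g$ cannot have $s+1$ zeros. In the coordinates $\log|g^{(i)}|$, the Jacobian is $\mathbf 1w^T-I$, where $w^T\mathbf 1=2$ by homogeneity. Its eigenvalues are $\pm1$, so it is nonsingular.

A nonzero rational function vanishes only on a null set. Hence each $\Psi_s$ is a local diffeomorphism almost everywhere, and preimages of null sets are null. Remove from $\mathbb R^n$ the complement of $\mathcal U$, the zero set of $\det B$, and their preimages under all finite compositions of the maps $\Psi_s$. The remaining set is $\mathcal G$. □

For $a>0$, define

$$\tau_\sigma(a)=\min\{k:F_k\le\sigma^aF_0\}.$$

**Theorem 4:** *Let Assumptions B and Q hold with $p>0$. Let $g_0\in\mathcal G$, which is the case for almost every $x_0$. There are independent copies $T_1,T_2,\dots$ of $T$ such that, for every $a>0$ that is not an even integer,*

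$$\tau_\sigma(a)\to T_1+\dots+T_{\lceil a/2\rceil}\qquad(\sigma\to0)$$

*almost surely and in mean. In particular,*

$$\lim_{\sigma\to0}\mathbb E\,\tau_\sigma(a)=\lceil a/2\rceil M_n.\tag{27}$$

*Proof:* We first follow the method up to time $T$. We allow the initial gradient to depend on $\sigma$, provided that it tends to some $\bar g_0\in\mathcal G$. Fix a realization in which $T<\infty$ and the $\xi_k$ are distinct and nonzero.

Let bars now refer to exact CG, started from $\bar g_0$ and restarted whenever $I_k=1$. All cycles before $K=T-n$ have length less than $n$. By Lemma 5, each of them starts in $\mathcal G$, and so does the cycle beginning at $K$. Hence $\bar g_k\ne0$ for $k<T$.

We claim that, for $k<T$, we have $g_k\to\bar g_k$, $v_k\to\bar v_k$, and $J_k=I_k$ for small $\sigma$. This is true for $k=0$. Suppose it is true up to $k$, where $k+1<T$. By (10), $g_{k+1}\to\bar g_{k+1}\ne0$. Thus $k$ is regular for small $\sigma$, and Lemma 3 gives $J_{k+1}=I_{k+1}$. If this value is zero, then $\omega_{k+1}\to1$ because $\bar g_{k+1}^T\bar g_k=0$. In both cases (9) gives $v_{k+1}\to\bar v_{k+1}$, which proves the claim.

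In the cycle beginning at $K$, the quantities $X$, $Y$ and $Z$ are $O(\sigma)$, by the proof of Lemma 4. The right side of (14) is therefore $O(\sigma^2)$. Dividing (11)–(14) by $\sigma$ and passing to the limit gives

$$\sigma^{-1}(X_{T,K},\dots,X_{T,T-1})\to B(\bar g_K)(\xi_K,\dots,\xi_{T-1}).$$

The vectors $\bar v_K,\dots,\bar v_{T-1}$ form a basis, and $B(\bar g_K)$ is nonsingular. Consequently

$$g_T/\sigma\to g^+,$$

where $g^+$ is an invertible linear image of $(\xi_K,\dots,\xi_{T-1})$. Condition on any of the countably many possible values of $(K,I_0,\dots,I_K)$. The linear map is then fixed, and its argument has a density. Hence $g^+\in\mathcal G$ almost surely.

The index $T$ is itself a restart for small $\sigma$. Indeed, $J_{T-1}=0$, so (15) gives $u_T/\sigma\to\xi_{T-1}-\xi_{T-2}\ne0$. The inner product tested in (3) at $k=T$ therefore has exact order $\sigma$, whereas $r_T^2=O(\sigma^2)$. The test fails whatever the sign of that inner product.

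The exceptional null set in this argument depends only on $\bar g_0$, and not on how $\bar g_0$ is approached. Moreover, the iteration is homogeneous in the gradient, and $\xi_T,\xi_{T+1},\dots$ is a copy of the error sequence that is independent of $(T,g^+)$. We may therefore repeat the argument with initial gradient $g_T/\sigma$, and continue inductively. This produces independent copies $T_j$ of $T$. With $S_0=0$ and $S_j=T_1+\dots+T_j$, almost surely

$$F_k/\sigma^{2j}\ \text{has a finite positive limit whenever }S_j\le k<S_{j+1}.$$

If $2(j-1)<a<2j$, it follows that $\tau_\sigma(a)=S_j$ for all small $\sigma$.

Finally, by (19), $\tau_\sigma(a)$ is at most $n+3$ times the number of trials needed for $\lceil2a\rceil$ of the independent events $H_{1+j(n+3)}$ to occur. Their probability is bounded away from zero as $\sigma\to0$. Thus $\tau_\sigma(a)$ is bounded in $L^2$ for small $\sigma$, and the convergence holds in mean. Equation (25) now gives (27). □

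## V. APPLICATION TO QUADRATIC TEST PROBLEMS AND TO THE CHOICE OF SAFEGUARD

For $p=1$ and $p=1/2$, (7) is an integer, and completing the exponential series adds less than one. Hence

$$M_n=\lfloor e\,(n-1)!\rfloor\quad(p=1),\qquad M_n=\lfloor\sqrt e\,2^{n-1}(n-1)!\rfloor\quad(p=1/2).$$

**TABLE 1.** Limit of $\mathbb E\,\tau_\sigma(a)$ for $0<a<2$, under Assumption Q and for almost every start.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Exact line search | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| $p=1$ | 2 | 5 | 16 | 65 | 326 | 1,957 | 13,700 |
| $p=1/2$ | 3 | 13 | 79 | 633 | 6,331 | 75,973 | 1,063,623 |

The last column corresponds to the size of the portfolio model in [4]. These entries are limits. Lemma 2 gives $\tau_\sigma(a)\le1+Ca\log(1/\sigma)$, so at moderate tolerances linear convergence can reach the target before a long cycle occurs. By contrast, Theorem 1 holds for errors of any size, and the threshold in Lemma 3 does not depend on $n$.

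Problems 37, 38 and 83–86 of [4] are quadratics. The reported iteration counts are 25, 41, 38, 40, 131 and 137 for PRP, against 50, 88, 76, 71, 262 and 260 for sRMIL+. By Remark 1, the two methods coincide on these problems under exact arithmetic and exact steps. The sensitivity of (3) is a possible explanation of the difference, although we do not claim that the errors in those computations satisfy Assumption B.

A small change of the test removes the factorial delay. Fix $\vartheta>0$ and, in the manner of [8], replace (3) by

$$-\vartheta\|g_k\|^2\le g_k^Tg_{k-1}\le\|g_k\|^2.$$

The proof of Lemma 1 is unchanged. Under Assumption Q with $g_0\in\mathcal U$, exact CG satisfies both inequalities strictly for $1\le k<n$. Hence $g_n$ is a smooth function of $(\eta_0,\dots,\eta_{n-1})$ near zero and vanishes at zero, while $g_0,\dots,g_{n-1}$ stay away from zero. It follows that $\tau_\sigma(a)=n$ for $0<a<2$ and all small $\sigma$, whatever the signs and order of the errors.

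## VI. CONCLUSION

With exact steps on a quadratic, the spectral parameter (5) turns RMIL+ into linear CG, but the test (3) makes this property unstable. Under small independent errors, the restart decision at each regular index is determined by the sign and order of the errors in the current cycle. For quadratics with distinct eigenvalues and almost every start, this gives a restart frequency near $e^{-p}$ when $p<1$, $n$ is large and $\sigma$ is small. For symmetric errors that frequency is about $61\%$. When $p>0$, it also gives the exact limiting iteration count (27), which does not depend on the eigenvalues and depends on the error distribution only through $p$.

Two questions remain open. We have not proved an analogue of (24) for $p=1$ or for nonquadratic functions, where only (23) is available. Also, Theorem 2 leaves a gap between the upper and lower bounds on the long-run convergence exponent at fixed $\sigma$.
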